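# Sample-size Limits of Two-tier Causal Discovery in Linear-Gaussian Systems with Random Cross-tier Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** ASCEND (Asiedu and Watson, 2026) orders $d_X$ foreground variables with the help of $d_Z$ background variables. Its guarantees assume an independence oracle, and its prescribed tests need at least as many samples as a gene has background parents. We ask how far any method can lower this cost.

**Results:** We study linear-Gaussian systems with $2\le d_X\le d_Z$. A sufficiently large constant bounds the foreground in-degrees, total effects, inverse edge weights and background condition number. Cross-tier edges appear independently with probability $p$ and carry independent centred effects of order $s^{-1/2}$, where $s=pd_Z$.

1. Fix $p$ and $\varepsilon>0$, on which the constant may depend. If the background covariance is unknown and may depend on the effects, every method needs $d_Z^{1-\varepsilon}$ samples in the worst case. Order $d_Z$ samples suffice.
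2. If the covariance is known and $p$ is fixed, the minimax sample size has order $d_Z^{1-1/K}(\log d_X)^{1/K}$. Here $K$ is an explicit step function of $p$, with jumps at $1/3,\,7/15,\,19/35,\dots$
3. If the covariance is known and $(\log d_Z)^3\le s\le d_Z/4$, the order is $(s^2d_Z\log d_X)^{1/4}$ when $s^2\ge d_Z\log d_X$. Otherwise it is $s$, up to a factor $\log d_Z$.

The lower bounds hold for faithful, unconfounded systems that ASCEND's oracle solves in one sweep with high probability. The upper bounds allow correlated noise among the foreground variables.

## Introduction

Joint measurements of genotype and expression let us ask which genes act upstream of which. Such studies usually have far more markers than individuals. The yeast data analysed by Asiedu and Watson (2026), for example, have 3,244 markers and 112 segregants. Sample size can therefore limit discovery well before computing time does.

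Two-tier methods use the fact that a background layer $Z$ precedes a foreground layer $X$, whose members we call genes. The confounder blanket learner (CBL; Watson and Silva, 2022) conditions on all of $Z$. ASCEND conditions only on nearest ancestors. In ASCEND's simulations, however, each cross-tier edge appears with probability $0.2$, so the nearest ancestors form a constant fraction of the background. Must the sample size then grow in proportion to $d_Z$?

Recent complexity results for causal discovery count oracle tests (Shiragur et al., 2024; Franquesa Monés et al., 2026) and do not address this question. The closest work comes from genetics and regression. O'Connor and Price (2018) orient pairs of traits using mixed fourth moments of variant effects, and Mo and Zhao (2026) apply fourth-order independent component analysis to such effects. With isotropic covariates, explained variance can be estimated from order $\sqrt{d_Z}$ samples, while an unknown covariance makes it much harder to estimate (Verzelen and Gassiat, 2018; Kong and Valiant, 2018). Fan et al. (2026) show that learning the entire distribution of independent regression coefficients takes $d_Z^{1-o(1)}$ samples. We know of no earlier work that determines how the sample size for ancestral discovery depends on cross-tier density and on knowledge of the background.

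We give upper and lower bounds in both respects. With an unknown background covariance and fixed density, no fixed power of $d_Z$ can be saved throughout our model classes. With a known covariance, a polynomial saving appears once genes have polynomially more than $\sqrt{d_Z}$ background parents, and we determine it up to constants.

Our algorithm adapts existing ideas. It treats the effect vectors as a linear non-Gaussian model (Shimizu et al., 2006) and uses a variant of the statistic of Wang and Drton (2020). The main contribution is the two lower bounds:

- The first hides the causal direction at the end of a chain of background factors. Its analysis adapts information percolation (Polyanskiy and Wu, 2020; Abbe and Boix-Adserà, 2020), with a Poisson number of random signs in place of an erasure channel.
- The second rests on a sharp Gaussian approximation for noisy random projections of a product measure. Reeves (2017) treats general measures, for which only about logarithmically many projections are possible.

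The next two sections describe the results and compare them with ASCEND and CBL. Formal statements and proofs are in the Supplementary Material.

## Results

### Setting

We observe $n$ independent samples of $(Z,X)$ from

$$X=BX+\Gamma Z+\delta,\qquad Z\sim N(0,\Sigma),\qquad \delta\sim N(0,\Psi),\tag{1}$$

with $\delta$ independent of $Z$. The cross-tier matrix $\Gamma$ is drawn once, before sampling, and each entry is nonzero with probability $p$. A constant $M$ controls all regularity conditions (Assumptions 1–4). A method succeeds if it returns every foreground ancestral relation with probability at least $0.9$.

**Table 1. Minimax sample size, up to constant factors.** Here $s=pd_Z$ and $\ell=\log d_X$. The constant $M$ is sufficiently large, depending on $\max(p,1/4)$ and, in the first row, on $\varepsilon$.

| $\Sigma$ | Cross-tier density | Sample size |
|---|---|---|
| unknown | any fixed $p$ | between $d_Z^{1-\varepsilon}$ and $d_Z$ |
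| known | $(\log d_Z)^3\le s<\sqrt{d_Z\ell}$ | between $s$ and $s\log d_Z$ |
| known | $\sqrt{d_Z\ell}\le s\le d_Z/4$ | $(s^2d_Z\ell)^{1/4}$ |
| known | fixed $p<1/3$ | $d_Z^{3/4}\ell^{1/4}$ |
| known | $p=1/3$ | $d_Z^{5/6}\ell^{1/6}$ |
| known | fixed $p\in(1/3,7/15)$ | $d_Z^{7/8}\ell^{1/8}$ |
| known | $p=7/15$ | $d_Z^{9/10}\ell^{1/10}$ |
| known | any fixed $p$ | $d_Z^{1-1/K}\ell^{1/K}$ (Definition 1) |

### Unknown background covariance

ASCEND assumes no knowledge of the edges within the background. In that setting, Theorem 2 shows that $d_Z^{1-\varepsilon}$ samples cannot orient even one strong edge appreciably better than a coin toss. The cross-tier effects in the example are independent, and a constant fraction of the background variables are valid witnesses for ASCEND's deactivation rule. The difficulty comes from a bounded-rank perturbation of the background covariance.

### Known background covariance

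Revealing $\Sigma$ changes the exponent for the same class of systems (Theorems 1 and 3). Moments of the effects can then be estimated long before any individual effect can. Direction becomes visible at the first moment that differs from that of a Gaussian.

An effect distribution with mass $1-p$ at zero can match only finitely many Gaussian moments. That number jumps whenever $1-p$ crosses the central weight of a Gauss–Hermite quadrature rule. This produces the steps in Table 1.

## Comparison against ASCEND and the confounder blanket learner

The oracle conditioning sets of both methods contain all the background parents of the genes being tested. A partial-correlation test on such a set needs at least order $s$ samples. Selecting only a few parents is no easier, up to a logarithm. With an independent background, independent noise and $n=o(s/\log d_Z)$, no method can name one cross-tier edge appreciably better than chance (Theorem 4).

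Table 1 shows when this cost is unavoidable. It is within $d_Z^{\varepsilon}$ of the lower bound for fixed $p$ and unknown $\Sigma$. It is necessary for every method when $s^2<d_Z\ell$. For known $\Sigma$ and $p=0.2$, however, order $d_Z^{3/4}\ell^{1/4}$ samples recover the entire foreground graph, even in systems where no background parent can be identified.

## Discussion

External knowledge of the background, such as the correlation among markers implied by a breeding design, can be worth a polynomial factor in sample size. Obtaining that gain requires pooling evidence across background variables that cannot be selected individually.

**Limitations.** The lower bounds are worst-case statements. In Theorem 2, $\Sigma$ is chosen after $\Gamma$, and $M$ grows as $\varepsilon$ decreases. Our classes do not impose the common $R^2$ used in ASCEND's simulator. The upper bounds use Gaussian backgrounds and effects that are independent across genes, and the sublinear ones use the exact $\Sigma$. We do not analyse ASCEND's finite-sample implementation. The rate for unknown $\Sigma$ and $p\to0$ remains open.

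### Conclusion

For linear-Gaussian systems with a fixed density of random cross-tier edges, two-tier discovery has nearly linear worst-case sample cost when the background covariance is unknown. When it is known, the optimal exponent is an explicit step function of the density.

# Supplementary Material

## A. Method Details

### A.1 Notation and definitions

Write $d=d_Z$, $s=pd$, $\Lambda=p^{-1/2}$, $\ell=\log d_X$ and $A=(I-B)^{-1}$. The background data form the $n\times d$ matrix $\mathbf Z$, and $|\cdot|$ is the Euclidean norm. Let $\mathrm{He}_j$ be the monic Hermite polynomials for $N(0,1)$, and put $H_j(x;v)=v^{j/2}\mathrm{He}_j(x/\sqrt v)$.

Positive constants $c,C$ may change between lines. They depend only on $M$ and $\max(p,1/4)$, and in Section B.3 on $\varepsilon$. Throughout, $d$ is sufficiently large.

**Definition 1 (Critical order).** Let $p_m=1-(2m)!!/(2m+1)!!$, so that $p_0,p_1,p_2,\ldots=0,\frac13,\frac7{15},\ldots$ increases to $1$. For $m\ge1$, set $K=4m$ if $p_{m-1}<p<p_m$, and $K=4m+2$ if $p=p_m$. Put
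$$\rho=(s^{K-2}d\ell)^{1/K}.$$
Note that $\rho\le s$ exactly when $s^2\ge d\ell$.

**Definition 2 (Sample size).** Let $n_{\rm un}$ be the least $n$ for which some procedure returns the foreground ancestral relation with probability at least $0.9$ in every model satisfying Assumptions 1–4. The probability includes the draw of $(\Gamma,\Sigma)$, and the procedure may know $p$ and $M$. Define $n_{\rm kn}$ likewise for procedures that are also given $\Sigma$.

Besides the inequalities of Bernstein, Pinsker and Fano, we use four standard facts.

- **(F1)** If $G\sim N(0,\Omega)$ and $q\ge2$, then $\|f(G)-Ef(G)\|_{L^q}\le C\sqrt{q\|\Omega\|}\,\big\||\nabla f(G)|\big\|_{L^q}$ (Pisier, 1986).
- **(F2)** If $Q$ is Gaussian with covariance at most $\sigma^2I$, the quadratic Wasserstein distance satisfies $W_2^2(P,Q)\le2\sigma^2\mathrm{KL}(P\|Q)$ (Talagrand, 1996).
- **(F3)** Suppose a linear functional on polynomials is positive on squares of nonzero polynomials of degree below $N$. Then it agrees through degree $2N-1$ with a positive measure on $N$ real nodes, which is symmetric if the functional is. For $N(0,1)$, node $x$ has weight $1/\sum_{j<N}\mathrm{He}_j(x)^2/j!$ (Gauss quadrature; Szegő, 1975).
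- **(F4)** For $N\ge N'$, the singular values of an $N\times N'$ standard Gaussian matrix lie within $\sqrt{N'}+t$ of $\sqrt N$, with probability at least $1-2e^{-t^2/2}$.

### A.2 Assumptions

**Assumption 1 (Foreground).** $B$ is the weight matrix of a DAG with in-degree at most $M$. Its nonzero entries have magnitude in $[1/M,M]$, and each row of $A$ has $\ell_1$ norm at most $M$. Also $\Psi\succeq I/M$ and $\Psi_{ii}\le M$. A non-diagonal $\Psi$ represents hidden confounding.

**Assumption 2 (Cross-tier effects).** $\Gamma_{ik}=\xi_{ik}/\sqrt d$, with independent $\xi_{ik}\sim\pi_i$. Each $\pi_i$ has mean zero, variance in $[1/M,M]$, support in $[-M\Lambda,M\Lambda]$, and mass $1-p$ at zero.

**Assumption 3 (Background).** $\Sigma$ has eigenvalues in $[1/M,M]$. It may be any function of $\Gamma$, possibly randomised.

**Assumption 4 (Dimensions).** $2\le d_X\le d$. Either $p\in(0,1)$ is fixed, or $p\le1/4$ varies with $d$ and $s\ge(\log d)^3$.

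### A.3 The algorithm

The scaled total effects $A\xi_{\cdot k}$ are independent copies of a vector $W\in\mathbb R^{d_X}$. For $2\le j\le K$, define the multilinear forms
$$\kappa_j(h_1,\dots,h_j)=\Lambda^{2-j}\operatorname{cum}(h_1^\top W,\dots,h_j^\top W)=\sum_i\gamma_{ji}\prod_{r=1}^j(A^\top h_r)_i,\tag{2}$$
where $\gamma_{ji}=\Lambda^{2-j}\operatorname{cum}_j(\pi_i)$. By Assumptions 1 and 2, all $\gamma_{ji}$ and all entries of $\kappa_j$ are bounded by $C$.

**Step 1 (Moments).** Let $h$ range over sums of at most $K$ standard basis vectors, with repetition allowed. Let $Y\in\mathbb R^n$ hold the observations of $h^\top X$. Estimate $E(h^\top W)^j$ in one of three ways.

- **(a)** If $\Sigma$ is known and $s^2\ge d\ell$, set $\Omega=\Sigma^{-1}$, $\hat w=\sqrt d\,\Omega\mathbf Z^\top Y/n$ and $\tau=\sqrt d\,|Y|/n$. Use $d^{-1}\sum_kH_j(\hat w_k;\tau^2\Omega_{kk})$.
- **(b)** If $\Sigma$ is known and $s^2<d\ell$, soft-threshold the same $\hat w$ at $C\sqrt{d\log d/n}$ and average the $j$th powers.
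- **(c)** If $\Sigma$ is unknown, average the $j$th powers of the entries of $\sqrt d\,(\mathbf Z^\top\mathbf Z)^{-1}\mathbf Z^\top Y$.

**Step 2 (Cumulants).** Obtain mixed moments by polarisation. Convert them to estimates $\hat\kappa_j$ by the moment–cumulant formula, using $EW=0$.

**Step 3 (Placement).** Define
$$\Delta(h)=\max\big|\kappa_j(h,\dots,h,x,y)\,\kappa_2(h,h)-\kappa_j(h,\dots,h,x)\,\kappa_2(h,y)\big|,$$
where the maximum is over $3\le j\le K$ and standard basis vectors $x,y$. Define $\hat\Delta$ in the same way from $\hat\kappa_j$.

Fix a small constant $\eta$ and start with no genes placed. A *candidate* for an unplaced gene $i$ is a vector $h$ with $h_i=1$ and at most $M$ other nonzero entries. These entries must sit at placed genes and belong to $\eta\mathbb Z\cap[-M,M]$.

Choose any candidate with $\hat\Delta(h)\le\sqrt\eta$. Place its gene $i$, and declare as parents the other genes $i'$ with $|h_{i'}|>1/(2M)$. Repeat until every gene is placed. For fixed $M$ and $K$, the running time is polynomial.

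## B. Theoretical Guarantees

### B.1 Soundness

**Lemma 1 (Moment matching).**

(i) Under Assumption 2, $\max_{3\le j\le K}|\gamma_{ji}|\ge c$ for every $i$.

(ii) Some finitely supported symmetric law on $[-C\Lambda,C\Lambda]$ has mass $1-p$ at zero and shares its first $K-1$ moments with $N(0,1)$. This $C$ does not depend on $M$.

*Proof.* If $p\le1/4$, Cauchy–Schwarz gives $pE\xi^4\ge(E\xi^2)^2$. Hence $\gamma_{4i}\ge(1-3p)/M^2\ge1/(4M^2)$. For (ii), put mass $p/2$ at each of $\pm\Lambda$.

Now fix $p$. Let $g\sim N(0,1)$ and $f_m(x)=\sum_{j\le2m}\mathrm{He}_j(0)\mathrm{He}_j(x)/j!$. Then
$$f_m(0)=Ef_m(g)^2=\sum_{r=0}^m\frac{(2r-1)!!}{(2r)!!}=\frac1{1-p_m}.$$
If $\xi$ matches $4m$ moments of $g$, then $f_m(0)=Ef_m(\xi)^2\ge P(\xi=0)f_m(0)^2$. So $P(\xi=0)\le1-p_m$. Equality forces $\xi f_m(\xi)=0$ almost surely. Since $Eg^2f_m(g)^2>0$, such a $\xi$ cannot match $4m+2$ moments.

Thus no law with positive variance and mass at least $1-p$ at zero has all cumulants of orders $3,\dots,K$ equal to zero. The laws in Assumption 2, with the atom allowed to exceed $1-p$, form a weakly compact set on which cumulants are continuous. This proves (i).

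For (ii) with $p=p_m$, apply (F3) to $N(0,1)$ with $2m+1$ nodes. The central weight is $1-p_m$.

Suppose instead that $p_{m-1}<p<p_m$. Expanding in Hermite polynomials and applying Cauchy–Schwarz gives $f(0)^2\le Ef(g)^2/(1-p_{m-1})$ whenever $\deg f\le2m-1$. So the functional $f\mapsto Ef(g)-(1-p)f(0)$ satisfies (F3) with $N=2m$. Its nodes are symmetric and even in number, hence nonzero. Adding mass $1-p$ at zero gives the required law. ∎

**Lemma 2 (Accurate cumulants determine the graph).** If $\eta$ is a small enough constant and every entry of every $\hat\kappa_j-\kappa_j$ has magnitude at most $\eta$, then Step 3 returns the foreground DAG.

*Proof.* Assume inductively that the placed set contains the parents of its members. Let $h^*$ be row $i$ of $I-B$. Then $A^\top h^*=e_i$, so (2) gives $\Delta(h^*)=0$.

Some unplaced gene has all its parents placed. Rounding its $h^*$ gives a candidate with $\hat\Delta\le C\eta\le\sqrt\eta$, so the algorithm does not stall.

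Now let $h$ be any accepted candidate for $i$. Then $\Delta(h)\le2\sqrt\eta$. Put $a=A^\top h$. No placed gene descends from $i$, so $a_i=1$. At $x=y=h^*$, the bilinear expression in the definition of $\Delta$ equals
$$\gamma_{ji}\sum_{i'\ne i}\gamma_{2i'}a_{i'}^2.$$
Its magnitude is at most $\|h^*\|_1^2\Delta(h)$. Lemma 1(i) therefore gives $|A^\top(h-h^*)|^2\le C\sqrt\eta$.

The vector $h-h^*$ has at most $2M$ nonzero entries. In topological order, the corresponding principal submatrix of $A$ is unit triangular with bounded entries, so its inverse is bounded. Hence $\|h-h^*\|_\infty\le C\eta^{1/4}<1/(2M)$. The declared parents are exactly the true parents, which continues the induction. ∎

### B.2 Sufficient sample sizes

**Lemma 3 (Hermite sums).** Let $G\sim N(0,\Omega)$ in $\mathbb R^d$ with $\|\Omega\|\le C$. Let $2\le q\le d^{1/K}$, $1\le l\le K$ and $|b_k|\le1$. With probability at least $1-2e^{-q}$,
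$$\sum_kG_k^{2K}\le Cd\qquad\text{and}\qquad\Big|\sum_kb_kH_l(G_k;\Omega_{kk})\Big|\le C\sqrt{qd}.$$

*Proof.* The function $N(G)=(\sum_kG_k^{2K})^{1/(2K)}$ is 1-Lipschitz, with mean at most $Cd^{1/(2K)}$. By (F1),
$$\|N\|_{L^{Kq}}\le C(d^{1/(2K)}+\sqrt q)\le Cd^{1/(2K)}.$$
The Hermite sum has mean zero, and its gradient has norm at most $C(\sqrt d+N^K)$. By (F1) again, its $L^q$ norm is at most $C\sqrt{qd}$. Markov's inequality gives both claims. ∎

**Theorem 1 (Upper bounds).** Under Assumptions 1–4:

- (a) $n_{\rm kn}\le C\rho$ if $s^2\ge d\ell$;
- (b) $n_{\rm kn}\le Cs\log d$ if $s^2<d\ell$;
- (c) $n_{\rm un}\le Cd$ if $p$ is fixed.

In each case the algorithm recovers the entire foreground DAG.

*Proof.* Fix $h$ from Step 1 and put $w_k=h^\top A\xi_{\cdot k}$. These variables are i.i.d., with
$$|w_k|\le C\Lambda,\qquad Ew_k^2\le C,\qquad E|w_k|\le C/\Lambda.$$
Mixed moments of $W$ of order $j\ge2$ are $O(\Lambda^{j-2})$. By Lemma 2, it therefore suffices to estimate each $Ew_k^j$ within $\eta'\Lambda^{j-2}$, for a small constant $\eta'$.

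We do so with failure probability $Ce^{-q}$, where $q=C\ell$ is large enough for a union bound over the at most $(d_X+1)^K$ vectors $h$. Outside such an event, Bernstein's inequality gives
$$\Big|\frac1d\sum_kw_k^j-Ew_1^j\Big|\le C\Lambda^{j-2}\sqrt{q/s}\quad(2\le j\le K),\qquad \frac1d\sum_k|w_k|\le \frac C\Lambda.\tag{3}$$
Since $q=o(s)$, it remains to estimate the empirical moments. Condition on $(\Gamma,\Sigma)$ satisfying (3). Then $\sigma^2=\operatorname{Var}(h^\top X)\le C$.

Given $Y$, the vector $\Omega\mathbf Z^\top Y/|Y|$ is Gaussian with mean $w|Y|/(\sigma^2\sqrt d)$ and covariance $\Omega-ww^\top/(\sigma^2d)$. Centre it and add $g_0w/(\sigma\sqrt d)$, where $g_0$ is an independent standard normal. The result is a vector $G\sim N(0,\Omega)$, and
$$\hat w=\beta w+\tau G,\qquad \beta=\frac{|Y|^2}{n\sigma^2}-\frac{g_0|Y|}{n\sigma}.$$
Outside an event of probability $Ce^{-q}$, we have $|\beta-1|\le C\sqrt{q/n}=o(1)$ and $\tau\le C\sqrt{d/n}$. Let $C_1$ be a large constant.

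*(a)* Take $n=\lceil C_1\rho\rceil$. The Hermite addition formula gives
$$H_j(\hat w_k;\tau^2\Omega_{kk})=\sum_{l=0}^j\binom jl(\beta w_k)^{j-l}\tau^lH_l(G_k;\Omega_{kk}).$$
The term $l=0$ averages to $\beta^j$ times the empirical moment. By Lemma 3, each other term averages to at most
$$C\Lambda^{j-l}\Big(\frac dn\Big)^{l/2}\sqrt{\frac qd}=C\Lambda^{j-2}\Big(\frac sn\Big)^{l/2}\frac{\sqrt{qd}}s\le \frac{C\Lambda^{j-2}}{\sqrt{C_1}}$$
in magnitude. The last step uses $1\le(s/\rho)^{l/2}\le(s/\rho)^{K/2}=s/\sqrt{d\ell}$.

*(b)* Take $n=\lceil C_1s\log d\rceil$. The threshold $t\le C\Lambda/\sqrt{C_1}$ exceeds $\max_k\tau|G_k|$ with the required probability. The thresholded entries then satisfy $|\tilde w_k|\le|\beta w_k|$ and $|\tilde w_k-\beta w_k|\le2t$. Hence
$$|\tilde w_k^j-(\beta w_k)^j|\le Ct\Lambda^{j-2}|w_k|.$$
By (3), the average error is at most $C\Lambda^{j-2}/\sqrt{C_1}$.

*(c)* Take $n=\lceil C_1d\rceil$. Given $\mathbf Z$, the scaled least-squares vector is $w$ plus a centred Gaussian error. By (F4), the error covariance has norm at most $C/C_1$ with the required probability. The first bound of Lemma 3 and Hölder's inequality show that the empirical moments change by at most $C/\sqrt{C_1}$.

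Taking $C_1$ large finishes each case. ∎

### B.3 Lower bound for an unknown background

Both lower bounds use the same pair of orientations. Given two *sources* $S=(S_1,S_2)$, set
$$\begin{aligned}\theta=0:&\quad X_1=S_1,\quad X_2=(X_1+S_2)/\sqrt2,\\ \theta=1:&\quad X_2=S_1,\quad X_1=(X_2+S_2)/\sqrt2.\end{aligned}\tag{4}$$
Write this as $X=A_\theta S$. Since $A_0A_0^\top=A_1A_1^\top$, the matrix $O=A_1^{-1}A_0$ is orthogonal. Finding the direction therefore requires detecting an orthogonal transformation of the sources.

The first lemma builds a sparse variable from coordinates that look Gaussian to low order, except for the last one.

**Lemma 4 (Loadings).** Fix $p\in(0,1)$ and $L\ge3$. There are a bounded random vector $u\in\mathbb R^L$ and a unit vector $v$ with positive entries such that:

(i) $Eu=0$, $\operatorname{Cov}(u)=I$, and $v^\top u$ is finitely supported and nonzero with probability $p$;

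(ii) for $|\alpha|+j\le L$ and standard normal $g\in\mathbb R^{L-1}$,
$$E\big[u_1^{\alpha_1}\cdots u_{L-1}^{\alpha_{L-1}}u_L^j\big]=E[g^\alpha]\,E[u_L^j].$$

*Proof.* Let $\pi$ be a symmetric law with variance one, mass $1-p$ at zero, and finite support of more than $L$ points. Let $q_0,\dots,q_L$ be its orthonormal polynomials. Let $\nu$ be the Gauss quadrature law for $N(0,1)$ with $L+1$ nodes.

For small $a>0$, give $(x,\xi)\in\mathbb R^{L-1}\times\mathbb R$ the following density relative to $\nu^{\otimes(L-1)}\otimes\pi$:
$$1+\sum_{1\le|\alpha|\le L}\ \sum_{j\le L}\frac{a^{|\alpha|}}{\alpha!}\,E_\pi\big[q_j^{(|\alpha|)}\big]\,\mathrm{He}_\alpha(x)\,q_j(\xi).$$
It is positive for small $a$, and its $\xi$-marginal is $\pi$. By orthogonality,
$$E[\mathrm{He}_\alpha(x)f(\xi)]=a^{|\alpha|}E_\pi f^{(|\alpha|)}$$
whenever $|\alpha|\le L$ and $\deg f\le L$. So, as power series through total degree $L$,
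$$Ee^{t^\top x+r\xi}=e^{|t|^2/2+ar\sum_lt_l}\,Ee^{r\xi}.$$
Replacing each $t_l$ by $t_l-ar$ gives, through the same degree,
$$Ee^{t^\top x+r(\xi-a\sum_lx_l)}=e^{|t|^2/2}\cdot e^{-(L-1)a^2r^2/2}Ee^{r\xi}.$$
Take $v=(a,\dots,a,v_L)$ with $v_L^2=1-(L-1)a^2$, and $u=(x,(\xi-a\sum_lx_l)/v_L)$. Then $v^\top u=\xi$, and the factorisation gives the remaining claims. ∎

The next lemma replaces a weak Gaussian measurement by one that is usually absent. For $m\in[-b,b]$, the *Gaussian channel* outputs $m/\sqrt d+N(0,1)$. The *sign channel* draws $N\sim\mathrm{Poisson}(\omega)$, where $\omega=16b^2/d$, and outputs $N$ independent signs with mean $m/b$.

**Lemma 5 (Channel comparison).** Suppose $b^2/d\le1/100$. Let a bit $\theta$, side information $X$ and finitely many inputs in $[-b,b]$ have any joint law. Pass the inputs through independent channels. Then $I(\theta;X,\text{outputs})$ is no larger with Gaussian channels than with sign channels.

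*Proof.* Let $P,Q$ be laws of one input. Let $\mu=E_Qm$ and $D_j=E_P(m-\mu)^j-E_Q(m-\mu)^j$.

Shift the Gaussian output by $\mu/\sqrt d$. By Jensen's inequality, its density under $Q$ is at least $e^{-b^2/(2d)}$ times the standard normal density. A Hermite expansion, as in Wu and Yang (2020), then gives
$$\mathrm{KL}_{\rm Gauss}\le\chi^2_{\rm Gauss}\le e^{b^2/(2d)}\sum_{j\ge1}\frac{D_j^2}{d^j\,j!}.$$

Given $j$ signs $y_1,\dots,y_j$, the statistic $\prod_r(by_r-\mu)$ is bounded by $(2b)^j$, and its means under $P$ and $Q$ differ by $D_j$. Pinsker's inequality gives
$$\mathrm{KL}_{\rm sign}\ge\sum_{j\ge1}\frac{e^{-\omega}\omega^j}{j!}\,\frac{D_j^2}{2(2b)^{2j}}\ge2e^{-\omega}\sum_{j\ge1}\frac{D_j^2}{d^j\,j!}\ge\mathrm{KL}_{\rm Gauss}.$$

Now replace the channels one at a time. Given $X$ and all other outputs, the information about $\theta$ in one output is an average of divergences of this form. By the chain rule, no replacement decreases the total information. ∎

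**Theorem 2 (Unknown background).** Fix $p,\varepsilon\in(0,1)$. If $M\ge M_0(p,\varepsilon)$, then $n_{\rm un}>d^{1-\varepsilon}$ for large $d$.

More precisely, there are two models with diagonal $\Psi$, one with $X_1\to X_2$ and one with $X_2\to X_1$. Their data laws are at total variation distance $o(1)$ when $n\le d^{1-\varepsilon}$.

*Proof.* It suffices to take $d_X=2$, since further genes without foreground edges can be simulated from $Z$. Fix an integer $L>2/\varepsilon$ and apply Lemma 4.

*Construction.* For each $k\le d$, draw an independent $L\times2$ matrix $u_k$ whose columns are independent copies of $u$. Define
$$y_l=\frac{2e_l}{v_l}-\frac{e_{l+1}}{v_{l+1}}\quad(l<L),\qquad t_L=0,\qquad t_{l-1}=v_l^2+2t_l\quad(2\le l\le L).$$
Let $T=e_1e_1^\top+\sum_{l<L}t_ly_ly_l^\top$. Since $y_l^\top v=1$, the recursion gives
$$(I+T)v=\lambda e_1,\qquad\lambda=2v_1+2t_1/v_1.\tag{5}$$

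In an *auxiliary experiment*, each sample has independent $S,f_1,\dots,f_{L-1}\sim N(0,I_2)$, and
$$F=e_1S^\top+\sum_{l<L}\sqrt{t_l}\,y_lf_l^\top,\qquad Z_k=\frac{\langle F,u_k\rangle}{\sqrt d}+N(0,1),\qquad X=A_\theta S.$$
Row $l$ of $F$ involves only $f_{l-1}$ and $f_l$, where $f_0=S$ and $f_L=0$.

*Reduction to model (1).* Flatten the $u_k$ into the rows of a $d\times2L$ matrix $U$. Put $G=U^\top U/d$, $\tilde T=T\otimes I_2$ and $\tilde e=e_1\otimes I_2$. Given $U$, the pair $(S,Z)$ is Gaussian, and
$$\Sigma=I+U\tilde TU^\top/d$$
has eigenvalues in $[1,C]$. The regression of $S$ on $Z$ has coefficient matrix and residual covariance
$$U(I+\tilde TG)^{-1}\tilde e/\sqrt d\qquad\text{and}\qquad I_2-\tilde e^\top G(I+\tilde TG)^{-1}\tilde e.$$
If $G$ is replaced by $I$, then (5) turns these into coefficients $v^\top u_k/(\lambda\sqrt d)$ and covariance $(1-v_1/\lambda)I_2$.

Define the two true models by keeping the law of $(U,Z)$, generating $S$ from $Z$ with these latter values, and applying (4). By Lemma 4(i), they satisfy Assumptions 1–3 for large $M$.

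The matrix $G$ ranges over a compact set of positive semidefinite matrices. On that set the formulas above are smooth in $G$ and the residual covariance is positive definite. Also $U^\top Z/\sqrt d$ has bounded covariance. So the true and auxiliary laws of one sample, given $U$, have divergence at most $C\|G-I\|^2$.

Since $E\|G-I\|^2\le C/d$, the two experiments are within total variation $C\sqrt{n/d}=o(1)$. It remains to show that the auxiliary data carry $o(1)$ information about $\theta$.

*Passing to a sparse graph.* In the definition of $F$, replace any of $S,f_1,\dots,f_{L-1}$ by zero if its norm exceeds $\log d$. This changes the data with probability $o(1)$. For sample $r$, the inputs $m_{rk}=\langle F_r,u_k\rangle$ are now bounded by $b=C\log d$.

By Lemma 5, we may replace each $Z_{rk}$ by the output of a sign channel. The new data consist of three parts:

- the foreground observations $\mathbf X$;
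- a bipartite multigraph $\mathcal H$ on samples and background variables, with independent $\mathrm{Poisson}(\omega)$ edge multiplicities;
- one sign on each edge.

The pair $(\mathbf X,\mathcal H)$ is independent of $\theta$. Given this pair, the law of the signs is determined by the quantities
$$\Phi_\theta(J)=E\Big[\prod_{(r,k)\in J}m_{rk}\ \Big|\ \mathbf X,\theta\Big],$$
where $J$ ranges over sets of edges of $\mathcal H$. Each $\Phi_\theta(J)$ factorises over the connected components of $J$. It vanishes if a background vertex has degree one in $J$, because $Eu_k=0$.

*Small components carry no information.* Suppose $|J|<L$. Expand each $m_{rk}$ as the sum of the $L$ inner products between corresponding rows of $F_r$ and $u_k$. Each term in the resulting product omits some row $l^*$.

Apply $O$ to $S,f_1,\dots,f_{l^*-1}$ in every sample, and to rows $1,\dots,l^*-1$ of every $u_k$. Inner products in rows before $l^*$ are preserved, and rows after $l^*$ are untouched. The term is therefore unchanged.

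The truncated $f_l$ have orthogonally invariant laws. By Lemma 4(ii), the transformation also preserves all moments of $u_k$ through order $L$. Hence the term's expectation given the sources is unchanged when every $S_r$ is replaced by $OS_r$. Given $\mathbf X$, this replacement is exactly the effect of changing $\theta$. Thus $\Phi_0(J)=\Phi_1(J)$.

*Large components are absent.* The law of the signs can now depend on $\theta$ only if $\mathcal H$ contains a connected subgraph with at least $L$ edges and all background degrees at least two.

If there is such a subgraph, there is one with $e$ edges, where $L\le e<2L$. Indeed, if a background vertex has degree at least $L$, keep $L$ of its edges. Otherwise add background vertices with their edges one at a time, maintaining connectedness, until there are at least $L$ edges.

This smaller subgraph has $k'\le e/2$ background vertices and at most $e+1-k'$ sample vertices. There are boundedly many shapes. The expected number of copies of each is at most
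$$n^{e+1-k'}d^{k'}\omega^e\le n\,(n/d)^{e/2}(16b^2)^e\le d^{\,1-\varepsilon L/2}(C\log d)^{4L}=o(1).$$
So the information about $\theta$ is $o(1)$. Pinsker's inequality completes the proof. ∎

### B.4 Lower bound for a known background

Let $\pi$ be the law in Lemma 1(ii), and let $\mu$ be $\pi^{\otimes d}$ conditioned on $|\xi|^2\le1.01d$. By Bernstein's inequality, the excluded event has probability at most $e^{-cs}$.

Let $\mathbf Z$ be standard Gaussian, and put $\mathcal E=\{\|\mathbf Z\|\le3\sqrt d\}$. For $n\le d$, (F4) gives $P(\mathcal E^c)\le2e^{-d/2}$. Given $\mathbf Z$, let $P_{\mathbf Z}$ be the law of $\mathbf Z\xi/\sqrt d+N(0,I_n)$ with $\xi\sim\mu$. Let $Q_{\mathbf Z}=N(0,I+\mathbf Z\mathbf Z^\top/d)$.

**Lemma 6 (Gaussian approximation).** If $1\le n\le cs$, then
$$E\big[1_{\mathcal E}\,(1+\chi^2(P_{\mathbf Z}\|Q_{\mathbf Z}))\big]\le\exp\Big\{C\Big(\frac{n^K}{s^{K-2}d}+\frac ns+e^{-n}\Big)\Big\}.$$

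*Proof.* We use the complex form of Parseval's identity (Bargmann, 1961). For a finitely supported signed measure $\nu$ on $\mathbb R^d$, put
$$F_\nu(x)=\int e^{x^\top\xi-x^\top x/2}\,d\nu(\xi),\qquad x\in\mathbb C^d.$$
Let $F_\nu^{[m]}$ be its homogeneous part of degree $m$. Define $N_m(\nu,V)=E|F_\nu^{[m]}(x)|^2$, where $x$ is circular complex Gaussian with $Exx^*=V$. These quantities have three properties:

- $\sum_mN_m(\nu,V)=E|F_\nu(x)|^2$, by phase invariance.
- $N_m(\nu,rV)=r^mN_m(\nu,V)$.
- $N_m$ is increasing in $V$. Adding an independent circular Gaussian to $x$ preserves the conditional mean of a holomorphic polynomial, so Jensen's inequality applies.

Whitening by $Q_{\mathbf Z}$ turns the observation into $y=R\xi+N(0,I-RR^\top)$, where $R=(dI+\mathbf Z\mathbf Z^\top)^{-1/2}\mathbf Z$. Therefore
$$\sum_\alpha E[\mathrm{He}_\alpha(y)]\,t^\alpha/\alpha!=F_\mu(R^\top t).$$
For standard complex Gaussian $t$, the monomials $t^\alpha$ are orthogonal with squared norms $\alpha!$. Parseval's identity gives
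$$1+\chi^2(P_{\mathbf Z}\|Q_{\mathbf Z})=\sum_mN_m(\mu,V),\qquad V=R^\top R.$$
Let $\Pi$ project onto the row space of $\mathbf Z$. Then $V\preceq\Pi$ and $V\preceq\mathbf Z^\top\mathbf Z/d$. On $\mathcal E$, also $V\preceq0.9\,\Pi$.

*Point masses.* Let $\delta_\xi$ be the point mass at $\xi$, and put $u=|\xi|^2/d$. For $0<r<1$ with $2ru<1+r$, Gaussian integration gives
$$E_{\mathbf Z}\sum_mN_m(\delta_\xi,r\Pi)=(1-r^2)^{-n/2}E_{\mathbf Z}\,e^{r|\Pi\xi|^2/(1+r)}\le\Big[(1-r^2)\Big(1-\frac{2ru}{1+r}\Big)\Big]^{-n/2}.\tag{6}$$
For the inequality, note that $|\Pi\xi|^2/|\xi|^2$ times an independent $\chi_d^2$ variable has law $\chi_n^2$, and apply Jensen's inequality.

*High degrees.* Apply (6) with $r=0.95$ and $u\le1.01$. By convexity in the measure,
$$E\Big[1_{\mathcal E}\sum_{m>m_0}N_m(\mu,V)\Big]\le(0.9/0.95)^{m_0}C^n\le e^{-n},$$
where $m_0$ is a large constant integer multiple of $n$.

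*Removing the conditioning.* Define a seminorm by $\|\nu\|_*^2=E\sum_{m\le m_0}N_m(\nu,V)$. For $u\ge1$, taking $r=1/(4u)$ in (6) gives $\|\delta_\xi\|_*^2\le(4u)^{m_0}2^n$.

Under $\pi^{\otimes d}$ we have $Eu^{m_0}\le Ee^{m_0u}\le e^{2m_0}$, because $m_0\xi_k^2/d\le1$. By the triangle and Cauchy–Schwarz inequalities, the part of $\pi^{\otimes d}$ on $\{u>1.01\}$ has seminorm at most $e^{-cs}C^n$. This is at most $e^{-n}$ when $n/s$ is small enough. Hence
$$\|\mu\|_*\le\frac{\|\pi^{\otimes d}\|_*+e^{-n}}{1-e^{-n}}.\tag{7}$$

*Low degrees.* Replace $V$ by $\mathbf Z^\top\mathbf Z/d$. Then $x=\mathbf Z^\top t/\sqrt d$, with $t$ standard complex Gaussian in $\mathbb C^n$. Let $\mathcal B=\{|t|^2\le4(n+m_0)\}$.

A homogeneous polynomial of degree $m\le m_0$ in $t$ has a fraction
$$P\big(\mathrm{Gamma}(n+m)\le4(n+m_0)\big)\ge1-e^{-n}$$
of its squared norm on $\mathcal B$. Different degrees remain orthogonal on $\mathcal B$. Moreover $F_{\pi^{\otimes d}}(x)=\prod_k\psi(x_k)$, where $\psi(z)=e^{-z^2/2}E_\pi e^{z\xi}$. Since the columns of $\mathbf Z$ are independent,
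$$\|\pi^{\otimes d}\|_*^2\le(1-e^{-n})^{-1}E_t\Big[1_{\mathcal B}\big(E_g|\psi(\zeta)|^2\big)^d\Big],\tag{8}$$
where $\zeta=g^\top t/\sqrt d$ and $g\sim N(0,I_n)$.

Moment matching and $E|\xi|^j\le(C\Lambda)^{j-2}$ give
$$|\psi(z)-1|\le C\Lambda^{K-2}|z|^Ke^{C\Lambda|z|+|z|^2}.$$
Put $a=E_g|\zeta|^2=|t|^2/d$ and $b=E_g\zeta^2=t^\top t/d$. On $\mathcal B$, we have $\Lambda^2|b|\le\Lambda^2a\le Cn/s$, which is small. Thus
$$E_g|\psi(\zeta)-1|^2\le C\Lambda^{2K-4}a^K.$$
The power moments of $\zeta$ equal those of $\sqrt b\,g_1$, so $E\psi(\zeta)=E\psi(\sqrt b\,g_1)$. As $K\ge4$,
$$|E_g\psi(\zeta)-1|\le C\Lambda^{K-2}|b|^{K/2}\le C\Lambda^2|b|^2.$$
Combining these bounds and using $\Lambda^2=d/s$, we obtain on $\mathcal B$
$$\big(E_g|\psi(\zeta)|^2\big)^d\le\exp\Big\{\frac{Cn^K}{s^{K-2}d}+\frac{C|t^\top t|^2}s\Big\}.$$

On $\mathcal B$ we also have $|t^\top t|\le Cn$. In that range, Bernstein's inequality for the real and imaginary parts gives $P(|t^\top t|>z)\le4e^{-cz^2/n}$. Integrating this tail gives
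$$E\big[1_{\mathcal B}\,e^{C|t^\top t|^2/s}\big]\le1+Cn/s.$$
Substitute into (8) and (7), and add the high-degree bound. ∎

**Theorem 3 (Known background).** If $M\ge M_0(\max(p,1/4))$, then $n_{\rm kn}\ge c\min(s,\rho)$. The bound holds even when $\Sigma=I$ and $\Psi$ is diagonal.

With Theorem 1, this gives $n_{\rm kn}\asymp\rho$ when $s^2\ge d\ell$, and $cs\le n_{\rm kn}\le Cs\log d$ otherwise.

*Proof.* Form $J=\lfloor d_X/2\rfloor$ pairs of genes. Any remaining gene has no foreground edges. Build each pair by (4) from two sources of the form $\xi^\top Z/\sqrt d+N(0,2)$, with independent $\xi\sim\pi^{\otimes d}$.

Hypothesis $0$ sets $\theta=0$ in every pair. Hypothesis $j\in\{1,\dots,J\}$ reverses only pair $j$. These hypotheses have distinct ancestral relations.

Take $n=\lfloor c_0\min(s,\rho)\rfloor$, where $c_0$ is small. Replace every $\pi^{\otimes d}$ by $\mu$ and condition on $\mathcal E$. This changes probabilities by at most $d_Xe^{-cs}+2e^{-d/2}=o(1)$.

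Fix $\mathbf Z\in\mathcal E$ and abbreviate $P=P_{\mathbf Z}$ and $Q=Q_{\mathbf Z}$. The pairs are conditionally independent. In the coordinates $A_0^{-1}X$, an unreversed pair has law $P\otimes P$ convolved with $N(0,I_{2n})$. A reversed pair has the same form, with $P\otimes P$ replaced by its image $P'$ under $O^{-1}$ applied to each sample.

This transformation preserves $Q\otimes Q$. The triangle inequality and (F2) give
$$W_2^2(P',P\otimes P)\le8W_2^2(P,Q)\le160\,\mathrm{KL}(P\|Q).$$
By joint convexity of relative entropy, adding standard Gaussian noise to two laws leaves their divergence at most half their squared $W_2$ distance. Given $\mathbf Z$, the divergence of hypothesis $j$ from hypothesis $0$ is therefore at most $80\log(1+\chi^2(P\|Q))$.

Average over $\mathbf Z$, using Jensen's inequality and Lemma 6. The divergence is at most
$$C(c_0^K\ell+c_0)+o(1)\le0.1\log(J+1)$$
for small $c_0$. If $J=1$, Pinsker's inequality bounds the average success probability by $0.6$. If $J\ge2$, Fano's inequality bounds it by $0.1+\log2/\log3<0.74$. ∎

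### B.5 Consequences for nearest-ancestor methods

**Theorem 4 (No background parent can be named).** Under Assumptions 1–4, suppose that $\Sigma=I$, $\Psi$ is diagonal and $n\log d=o(s)$. Any procedure that outputs a pair $(i,k)$ satisfies $P(\Gamma_{ik}\ne0)\le(1+o(1))p$.

*Proof.* Extra samples can only help, so assume $n\ge\log d$. Let $z_k,\delta_i\in\mathbb R^n$ hold the sampled values of $Z_k$ and of the noise of gene $i$. Given the other entries of $\Gamma$, the log likelihood ratio of the value $x$ against $0$ for entry $(i,k)$ is
$$\big(x\,z_k^\top(\delta_i+\Gamma_{ik}z_k)-x^2|z_k|^2/2\big)\big/\Psi_{ii}.$$

Outside an event $\mathcal F$ of probability $d^{-2}$, all pairs satisfy $|z_k|^2\le Cn$ and $|z_k^\top\delta_i|\le C\sqrt{n\log d}$. Since $|x|$ and $|\Gamma_{ik}|$ are at most $M/\sqrt s$, every such log ratio is then uniformly $o(1)$.

Averaging over the other entries gives, simultaneously for all $(i,k)$,
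$$P(\Gamma_{ik}\ne0\mid\text{data})\le(1+o(1))p+P(\mathcal F\mid\text{data}).$$
Evaluate this at the selected pair, take expectations, and use $d^{-2}=o(p)$. ∎

**Remark (The hard systems are easy for the oracle).** The models in Theorems 2 and 3 can be made faithful. For fixed $n$ and $d$, the data law is continuous in the parameters in total variation. Perturb the nonzero cross-tier effects by arbitrarily small, independent, symmetric continuous noise. In Theorem 2, perturb $\Sigma$ as well, and represent it by a complete background DAG.

Unfaithful linear-Gaussian parameters form a Lebesgue-null set (Spirtes et al., 2001). By Fubini's theorem, almost every small perturbation of the foreground weights and noise variances then gives an almost surely faithful model. After enlarging $M_0$, both lower bounds persist.

With probability at least $1-d_Xe^{-(1-p)s}$, the cause in every pair has a background parent that is not a parent of the effect. That variable triggers ASCEND's deactivation rule R1 in the first sweep. Genes in different foreground components are independent given their background parents and those of their foreground ancestors, so rule R3 resolves the remaining pairs. The oracle thus recovers every ancestral relation in a single sweep.
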